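# Learning Weighted Context-Free Grammars from Inexact Structural Data

Claude

*Autonomous unpublished manuscript*

**abstract**

We ask how accurate a teacher must be for a weighted context-free grammar to be learned efficiently from unlabelled derivation trees. The grammar is in Chomsky normal form, has $n$ nonterminals, and gives every such tree a value in $[-1,1]$. The values are to be learned within $\varepsilon$ on trees with at most $m$ leaves and Strahler number at most $h$. We give a polynomial-time algorithm, using membership and equivalence queries, that tolerates arbitrary errors of size $\varepsilon n^{-h/2}/\mathrm{poly}(n,m)$ in the membership answers. Its hypotheses are programs rather than grammars. If pseudorandom functions exist in $\mathrm{NC}^1$, the exponent $h/2$ is asymptotically optimal as $h$ grows, for any efficiently evaluable hypotheses. When the teacher only says *yes* with probability equal to the value, time $n^h$ times a polynomial suffices. Under the same assumption this exponent is also asymptotically optimal, so no polynomial-time algorithm works for all $h$.

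## 1 Introduction

Sakakibara [16] carries Angluin's algorithm [1] over from strings to trees, and thereby learns context-free grammars from queries about their unlabelled derivation trees, or *skeletons*. The method has since been extended to weighted and probabilistic grammars [7, 9, 12]. These algorithms decide whether rows of a table are equal or linearly dependent, so they rely on exact answers. A numerical judgement is seldom exact. It may be rounded, or be an observed frequency, or come from a source that is only close to a grammar.

This paper determines the accuracy that efficient learning requires, up to lower-order terms in the exponent. We consider grammars in Chomsky normal form with $n$ nonterminals and values in $[-1,1]$, to be learned within $\varepsilon$ on skeletons with at most $m$ leaves. The answer depends on the Strahler number $h$ of the skeletons. It is at most $1$ for strings and can be as large as $\log_2 m$ for trees.

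| Teacher | Sufficient | Insufficient |
|---|---|---|
| reports the leading binary digits of the value, to a polynomial-time learner | $\frac h2\log_2 n+O(\log\frac{nm}{\varepsilon})$ digits | $(1-\gamma)\frac h2\log_2 n$ digits |
| says *yes* with probability equal to the value | time $n^h\,\mathrm{poly}(n,m,1/\varepsilon)$ | time $n^{(1-\gamma)h}$ |

The table is for a fixed alphabet. The positive results (Theorem 4 and Corollary 5) are unconditional and involve no condition number. Their hypotheses are polynomial-time programs, not grammars.

The negative results (Theorem 8) assume pseudorandom functions in $\mathrm{NC}^1$. They hold with $m=n$ and $\varepsilon=1/5$, for every $\gamma>0$ and every sufficiently large constant $h$. They extend to $h$ as large as $\frac12\log_2 n$, where the second row needs quasi-polynomial security. Thus for $m=n$ and $\varepsilon=1/5$, strings need $O(\log n)$ digits, while under the assumption trees need $\Theta(\log^2 n)$. The passage from strings to trees, which preserves polynomial time for exact answers, does not preserve it for random ones.

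The closest earlier work on inexact answers concerns strings. Liu and Moitra [11] and Golowich, Liu and Shetty [8] learn low-rank language models from approximate information. We take from them the idea of solving a convex program to keep coefficients bounded along a string. In numerical analysis, Savostyanov [17] bounds the error of maximum-volume interpolation for chains, and Ballani, Grasedyck and Kluge [4] give a heuristic for trees. Tree tensor networks have also been learned from copies of a quantum state [6], which is a different kind of data.

Our lower bound repeats an input many times, as in [15], and checks the copies against one another, as in [2]. Its new ingredient is a combination of two devices. A failed check reduces the value of a skeleton only by a polynomial factor, but a recursive majority hides the secret computation until many checks have failed.

## 2 Preliminaries

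A *skeleton* over a finite alphabet $\Sigma$ is a letter, or a tree $\sigma(s,t)$ where $s$ and $t$ are skeletons. Its number of leaves is written $|t|$. A *context* is a skeleton in which exactly one leaf is replaced by a new symbol $\square$. We write $e\#t$ for the result of substituting a skeleton or context $t$ for $\square$ in $e$.

The *Strahler number* is defined by $st(a)=0$ for $a\in\Sigma$ and
$$st(\sigma(s,t))=\begin{cases}\max(st(s),st(t))&\text{if } st(s)\ne st(t),\\ st(s)+1&\text{otherwise.}\end{cases}$$
By induction, $st(t)\le\log_2|t|$. Let $K_{m,h}$ be the set of skeletons with $|t|\le m$ and $st(t)\le h$. We always take $h\le\log_2 m$.

A *weighted grammar* has productions $A\to A'A''$ and $A\to a$ with real weights, and a real start weight for each nonterminal. The weight of a derivation tree is the start weight of its root times the product of the weights of its productions. Its skeleton is obtained by contracting each production $A\to a$ to the leaf $a$ and relabelling the other nodes by $\sigma$.

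The *value* $f(t)$ is the total weight of the derivation trees with skeleton $t$. The grammar is *bounded* if $|f(t)|\le1$ for all skeletons $t$. For example, the acceptance probability of a deterministic or probabilistic frontier-to-root tree automaton on these skeletons is the value function of a bounded grammar.

A *combination* is a finite formal sum $z=\sum_t c_t\,t$ of skeletons with real coefficients. Its norm is $\|z\|=\sum_t|c_t|$. We extend $f$ and the maps $t\mapsto e\#t$ linearly to combinations, and $\sigma$ bilinearly. For a vector $x\in\mathbb R^n$, $|x|$ is its Euclidean length. Throughout, $B=\lceil2\sqrt n\,\rceil$, so that $2\le B\le3\sqrt n$.

The next two propositions are forms of known volume arguments, those for barycentric spanners [3] and for optimal designs [10].

**Proposition 1** *For a bounded grammar with at most $n$ nonterminals there are vectors $\mu(t),\nu(e)\in\mathbb R^n$ of length at most $B$ such that $f(e\#t)=\langle\nu(e),\mu(t)\rangle$ for all skeletons $t$ and contexts $e$.*

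*Proof.* Splitting derivations according to the nonterminal at the root of $t$ gives such a factorization, apart from the length bound. Choose a factorization of least dimension $d\le n$. The case $d=0$ is trivial. Otherwise both families span $\mathbb R^d$, so boundedness of $f$ implies that the $\mu(t)$ form a bounded set.

Choose $t_1,\dots,t_d$ for which $|\det(\mu(t_1),\dots,\mu(t_d))|$ is at least half its supremum. By Cramer's rule, the coordinates of every $\mu(t)$ in this basis lie in $[-2,2]$. The coordinates of $\nu(e)$ in the dual basis are $f(e\#t_i)\in[-1,1]$. Use these coordinates, padded with zeros. Q.E.D.

Fix $0<\delta\le1$. A vector $x$ is *covered* by a finite set $X\subseteq\mathbb R^n$ if
$$x=\sum_{a\in X}c_a a+\rho\qquad\text{with}\qquad\sum_a|c_a|\le B,\quad|\rho|\le\delta/B.$$

**Proposition 2** *A sequence of vectors in $\mathbb R^n$ of length at most $B$, none of which is covered by its predecessors, has at most $N=\lceil n\log_{3/2}(1+B^6/\delta^2)\rceil$ terms.*

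*Proof.* Put $\tau=\delta/B^2$. For an initial segment $X$ of the sequence, let $\Phi(X)$ be the largest determinant of a matrix
$$A=\tau^2I+\sum_{a\in X}p_a\,aa^{\mathsf T},\qquad p_a\ge0,\quad\sum_a p_a\le1.$$
Then $\tau^{2n}\le\Phi(X)\le(\tau^2+B^2)^n$. Let $A$ attain the maximum, let $x$ be the next term, and put $y=A^{-1}x$. We have
$$x=\sum_a p_a\langle a,y\rangle a+\tau^2y,\qquad \langle x,y\rangle=\sum_a p_a\langle a,y\rangle^2+\tau^2|y|^2.$$
Suppose $\langle x,y\rangle\le4n$. Then $\sum_a p_a|\langle a,y\rangle|\le B$ by the Cauchy–Schwarz inequality, and $|\tau^2y|\le\tau B=\delta/B$. So $x$ would be covered by $X$.

Hence $\langle x,y\rangle>4n$. Give $x$ the weight $\eta=1/(2n)$ and multiply the old weights by $1-\eta$. This yields
$$\Phi(X\cup\{x\})\ge\det\big((1-\eta)A+\eta xx^{\mathsf T}\big)\ge(1-\eta)^n(1+\eta\langle x,y\rangle)\det A\ge\tfrac32\Phi(X).$$
The bound follows. Q.E.D.

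We apply the word *covered* to skeletons and contexts through the vectors $\mu$ and $\nu$. If a skeleton $t$ is covered by a set $S$, there is a combination $\bar t$ of elements of $S$ with
$$\|\bar t\|\le B\quad\text{and}\quad|f(e\#(t-\bar t))|\le\delta\ \text{ for every context }e.\tag{1}$$
If a context $g$ is covered by a nonempty set $E$, then every combination $z$ satisfies
$$|f(g\#z)|\le B\max_{e\in E}|f(e\#z)|+\delta\|z\|.\tag{2}$$
The learner never sees $\mu$ or $\nu$. They serve only to measure its progress.

## 3 The learning algorithm

Let $f$ be the value function of an unknown bounded grammar with at most $n$ nonterminals. The learner is given $\Sigma,n,m,h$ and a rational $0<\varepsilon<1$.

A *membership query with error $\delta$* presents a skeleton $t$ of any size. The answer is a rational $\tilde f(t)$ of $O(\log(1/\delta))$ digits with $|\tilde f(t)-f(t)|\le\delta$. The errors may be chosen adversarially. Our algorithm stores the answers and never repeats a query, so we may regard $\tilde f$ as a function and extend it linearly. Then
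$$|\tilde f(z)-f(z)|\le\delta\|z\|.\tag{3}$$

A *hypothesis* is a program $H$ that maps $K_{m,h}$ to the rationals, asks no queries, and runs within the learner's time bound. An *equivalence query* presents a hypothesis. The answer is *yes* if $|H(t)-f(t)|\le\varepsilon$ throughout $K_{m,h}$. Otherwise it is a *counter-example* in $K_{m,h}$.

For the rest of this section put
$$\delta=\frac{\varepsilon}{8mB^2(3B)^h}\ \ge\ \frac{\varepsilon}{72\,nm\,(9\sqrt n)^h}.$$

**The table.** The algorithm keeps a set of skeletons $S\supseteq\Sigma$ and a set of contexts $E$ containing $\square$. Its table holds $\tilde f(e\#a)$ and $\tilde f(e\#\sigma(a,b))$ for all $e\in E$ and $a,b\in S$. For a combination $z$ of such skeletons $a$ and $\sigma(a,b)$, the table determines
$$[z]=\max_{e\in E}|\tilde f(e\#z)|.$$

**The hypothesis.** Let $t$ be an input, and write $t_u$ for its subtree at a node $u$. The *main child* of an internal node is the child of larger Strahler number, or the left child in case of a tie. The other is the *side child*, and its Strahler number is strictly smaller than that of its parent. A *head* is the root or a side child.

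Following main children from a head $v$ gives its *spine* $v=v_k,v_{k-1},\dots,v_0$, where $v_0$ is a leaf. The spines partition the nodes. For a given spine we use the following notation:

- $s_i$ is the side child of $v_i$, and $t_i=t_{v_i}$;
- $c_i$ is the context obtained from $t_v$ by replacing the subtree at $v_i$ by $\square$;
- $\sigma_i(x,y)$ is $\sigma(x,y)$ if $s_i$ is a right child, and $\sigma(y,x)$ otherwise.

The hypothesis $H(S,E)$ assigns to each node $u$ a combination $\alpha_u$ of elements of $S$ with $\|\alpha_u\|\le B$. At a leaf, $\alpha_u$ is the letter itself. The heads are treated in order of increasing Strahler number. When the spine of $v$ is treated, all $\alpha_{s_i}$ are therefore known. The hypothesis chooses $\alpha_{v_1},\dots,\alpha_{v_k}$ simultaneously so as to minimize
$$\sum_{i=1}^k[z_i],\qquad\text{where}\quad z_i=\sigma_i(\alpha_{v_{i-1}},\alpha_{s_i})-\alpha_{v_i}.\tag{4}$$
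Each $z_i$ is affine in the unknown coefficients, so this is a linear program.

To keep the numbers short, the coefficients are then rounded toward zero to multiples of $2^{-p}$. Here $p$ is least with $2(B+1)|S|2^{-p}\le\delta$. Since $|\tilde f|\le2$, rounding increases each $[z_i]$ by at most $\delta$. From now on $\alpha_u$ and $z_i$ denote the rounded quantities. The output is $\tilde f(\alpha_{\rm root})$. The computation takes time polynomial in $|t|$ and the size of the table.

**Analysis of a counter-example.** Put $d_u=t_u-\alpha_u$. By bilinearity,
$$d_{v_i}=\sigma_i(d_{v_{i-1}},t_{s_i})+\sigma_i(\alpha_{v_{i-1}},d_{s_i})+z_i.$$
Since $d_{v_0}=0$, we obtain an identity of combinations:
$$d_v=\sum_{i=1}^k c_i\#\big(\sigma_i(\alpha_{v_{i-1}},d_{s_i})+z_i\big).\tag{5}$$

For a head $v$, define the tolerance
$$\theta(v)=7B^2\delta\,|t_v|\,(3B)^{st(t_v)}.$$
A pair $(v,g)$ of a head and a context is *bad* if $|\tilde f(g\#d_v)|>\theta(v)$. Its *successors* are the pairs
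$$\big(s_i,\ g\#c_i\#\sigma_i(a,\square)\big)\quad(a\in S)\qquad\text{and}\qquad\big(s_i,\ e\#\sigma_i(t_{i-1},\square)\big)\quad(e\in E),$$
for $1\le i\le k$. We call these the successors of the first and second kind.

The context $g\#c_i$ is *exposed* at $(v,g)$ if
$$|\tilde f(g\#c_i\#z_i)|>B[z_i]+3B^3\delta.$$
An exposed context is not covered by $E$. Indeed, $\|z_i\|\le B^2+B$, so for a covered context (2) and (3) bound the left side by
$$B[z_i]+(B+2)(B^2+B)\delta\le B[z_i]+3B^3\delta.$$
Both badness and exposure can be decided by membership queries.

**The Learning Algorithm**

```
S := Σ;  E := {□};
Repeat
   fill in the table of (S, E) by membership queries;
   present H(S, E) in an equivalence query;
   If the answer is a counter-example t then
      compute the combinations α_u for all nodes u of t;
      (v, g) := (root of t, □);
      While (v, g) has a bad successor
         replace (v, g) by one of its bad successors;
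      If some context is exposed at (v, g) then add one such context to E;
      add all subtrees of t to S;
Until the answer is yes;
Output H(S, E).
```

**Lemma 3** *Suppose that every subtree of $t$ is covered by $S$. If $(v,g)$ has no bad successor and no exposed context, then it is not bad.*

*Proof.* If $v$ is a leaf, then $d_v=0$. Otherwise put $\Theta=\sum_{i=1}^k\theta(s_i)$.

We first bound the optimum of (4). Take the feasible solution $\bar t_1,\dots,\bar t_k$ given by (1), with $\bar t_0=t_0$. Its residuals are
$$\bar z_i=\sigma_i(\bar t_{i-1}-t_{i-1},\alpha_{s_i})-\sigma_i(t_{i-1},d_{s_i})+(t_i-\bar t_i).$$
Substitute into any $e\in E$ and apply $f$. By (1), the first and third terms have absolute value at most $B\delta$ and $\delta$. The second has absolute value at most $\theta(s_i)+(B+1)\delta$, by (3) and because no successor of the second kind is bad.

Applying (3) once more gives $[\bar z_i]\le\theta(s_i)+(B^2+3B+2)\delta$. Allowing for rounding, we conclude that
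$$\sum_i[z_i]\le\Theta+k(B^2+3B+3)\delta\le\Theta+4kB^2\delta.\tag{6}$$

No successor of the first kind is bad, and $\|\alpha_{v_{i-1}}\|\le B$. Hence
$$|\tilde f(g\#c_i\#\sigma_i(\alpha_{v_{i-1}},d_{s_i}))|\le B\,\theta(s_i).$$
Since no context is exposed, (5) and (6) now give
$$|\tilde f(g\#d_v)|\le B\Theta+B(\Theta+4kB^2\delta)+3kB^3\delta=2B\Theta+7kB^3\delta\le3B\Theta.$$
The last step uses $\theta(s_i)\ge7B^2\delta$. Finally, $st(t_{s_i})<st(t_v)$ and $\sum_i|t_{s_i}|<|t_v|$, so $3B\Theta\le\theta(v)$. Q.E.D.

The proof compares the optimum with a solution obtained from the actual subtrees of the spine. This is why errors only add along a spine, and why each Strahler level costs a single factor of order $\sqrt n$.

**Theorem 4** *Bounded weighted grammars with at most $n$ nonterminals can be learned within $\varepsilon$ on $K_{m,h}$ from equivalence queries and membership queries with error at most*
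$$\frac{\varepsilon}{72\,nm\,(9\sqrt n)^h}.$$
*The algorithm is deterministic and runs in time polynomial in $n$, $m$, $|\Sigma|$ and $\log(1/\varepsilon)$.*

*Proof.* A counter-example $t$ satisfies
$$|\tilde f(d_{\rm root})|=|\tilde f(t)-H(t)|>\varepsilon-\delta\ge\theta({\rm root}).\tag{7}$$
So the inner loop starts at a bad pair. Each step lowers the Strahler number. After at most $h$ steps the loop therefore stops at a bad pair with no bad successor.

By Lemma 3, either some subtree of $t$ is not covered by $S$, or some context is exposed. Thus each counter-example adds to $S$ a skeleton that it did not cover, or adds to $E$ a context that it did not cover. By Proposition 2 there are at most $2N$ counter-examples, where $N=O(n\log(1/\delta))$.

Consequently $|S|\le|\Sigma|+4Nm$ and $|E|\le2N+1$. A successor context has at most $2m$ more leaves than the largest context in $E\cup\{g\}$. So each counter-example increases the largest context size by at most $(2h+1)m$. The table, the queries, the lists of successors and the linear programs all have polynomial size. Q.E.D.

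When $0\le f\le1$, a *stochastic teacher* answers a membership query on $t$ by *yes* with probability $f(t)$, independently each time.

**Corollary 5** *Let $0<\beta,\rho<1$. Each of the following holds with probability at least $1-\beta$.*

*(a) The equivalence queries in Theorem 4 can be replaced by samples from an arbitrary distribution $D$ on $K_{m,h}$. The output satisfies $\Pr_{t\sim D}[\,|H(t)-f(t)|>\varepsilon\,]\le\rho$, and the time is also polynomial in $1/\rho$ and $\log(1/\beta)$.*

*(b) If $0\le f\le1$, the membership queries can be answered by a stochastic teacher. The time becomes $n^h\,\mathrm{poly}(n,m,|\Sigma|,1/\varepsilon,\log(1/\beta))$.*

*Proof.* (a) As in [1], replace each equivalence query by $\lceil\rho^{-1}\ln((2N+1)/\beta)\rceil$ samples. Treat a sample as a counter-example if $|H(t)-\tilde f(t)|>\varepsilon-\delta$, which is all that (7) needs. Stop if there is none. A hypothesis that violates the conclusion passes with probability at most $\beta/(2N+1)$.

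(b) Let $Q$ be the polynomial bound on the number of queries. By Hoeffding's inequality, averaging $O(\delta^{-2}\log(2Q/\beta))$ answers gives one value within $\delta$, except with probability $\beta/Q$. We have $\delta^{-2}\le n^h\,81^h(72nm/\varepsilon)^2$ and $81^h\le m^7$. Q.E.D.

## 4 The lower bound

We use the following standard assumption.

**Assumption.** There is a keyed family of functions $F:\{0,1\}^\lambda\to\{0,1\}$, each computable by a Boolean formula of size polynomial in $\lambda$, with this property: for a random key, no probabilistic polynomial-time algorithm with oracle access distinguishes $F$ from a random function with non-negligible advantage.

It follows, for example, from the decisional Diffie–Hellman assumption or from the hardness of factoring [13]. We speak of *quasi-polynomial security* if it holds against algorithms running in time $\lambda^{O(\log\lambda)}$.

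By Barrington's theorem [5], each $F$ is computed by a branching program with five states and a polynomial number $\ell$ of steps. Each step updates the state according to one prescribed input bit. By padding, we take $\ell>\lambda$ to be independent of the key.

**Towers.** Let $\Sigma=\{0,1\}$. Fix an integer $r\ge2$ and a prime $q>\lambda$. A *block* is a word $y\in\{0,1\}^\lambda$. For a skeleton $s$, put
$$s\cdot y=\sigma(\cdots\sigma(\sigma(s,y_1),y_2)\cdots,y_\lambda).$$
We define *towers* recursively. Each tower has $r$ designated blocks, called its *ports*, and a collection of sets of block occurrences, called its *tests*.

- A tower of level $0$ is a skeleton $0\cdot y^1\cdots y^\ell$, with arbitrary blocks $y^i$. Each of its ports is $y^\ell$. Its tests are the pairs $\{y^i,y^{i+1}\}$.
- A tower of level $i+1$ is a skeleton $\sigma(\sigma(t_1,t_2),t_3)\cdot x^1\cdots x^r$, with towers $t_1,t_2,t_3$ of level $i$ and arbitrary blocks $x^j$. Its $j$-th port is $x^j$. It has the tests of $t_1,t_2,t_3$ and $r$ new tests. The new test *of type $j$* consists of $x^j$ and the $j$-th ports of $t_1,t_2,t_3$.

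A tower of level $k$ has Strahler number $k+1$ and at most $3^k(\ell\lambda+r\lambda+1)$ leaves. A test is *broken* if its blocks are not all the same word.

Each tower has an *output bit*. At level $0$, it is obtained by running the branching program with step $i$ reading its bit from $y^i$. At a higher level, it is the majority of the output bits of $t_1,t_2,t_3$.

Associate with a block $y$ the polynomial $\varphi_y(\xi)=\sum_j y_j\xi^{j-1}$ over $\mathbb F_q$. A test *passes at $\xi$* if the polynomials of its blocks agree at $\xi$. For uniform $\xi$, an unbroken test always passes, and a broken test passes with probability at most $\lambda/q$.

Fix a level $k\ge1$. For a tower $t$ of that level, let
$$p(t)=(\text{output bit of }t)\cdot\prod_{\text{tests}}\ \Pr_{\xi}[\text{the test passes at }\xi].$$
Let $p(t)=0$ for all other skeletons. The target is
$$f=\tfrac14+\tfrac12\,p.$$
Write $t^y$ for the tower of level $k$ all of whose blocks are $y$. Then $f(t^y)=\frac14+\frac12F(y)$.

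**Lemma 6** *Put $R=\ell\lambda+1+k(r\lambda+2)$. Then $f$ is the value function of a grammar with nonnegative weights and at most $5Rq^{2r+2}+3$ nonterminals.*

*Proof.* We first describe a grammar for $p$, as a computation from the leaves to the root. Two nonterminals generate the letters $0$ and $1$ of the blocks. Every other nonterminal records three things:

1. One of $R$ positions. These are the $\ell\lambda+1$ nodes on the leftmost path of a tower of level $0$, and the $r\lambda+2$ new internal nodes of each higher level.
2. The state of the branching program, or at most two output bits.
3. A pair $(\xi,w)\in\mathbb F_q^2$ for each test that has some, but not all, of its letters below the present node.

The positions force the generated skeleton to be a tower of level $k$.

When a block opens a test, the grammar chooses $\xi$ freely and accumulates $\varphi_y(\xi)$ in $w$. When subtowers are joined, their pairs for the same test must be equal, and one copy is kept. While the last block of the test is read, its polynomial value is subtracted from $w$. The production that reads the final letter of this block requires $w=0$, discards the pair, and has weight $1/q$. All other productions have weight $1$. The start weight is the output bit at the final position of level $k$, and $0$ elsewhere.

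The derivations of a tower from its final position correspond bijectively to the choices of one passing point for each test. Hence the value function is $p$.

At most $r+1$ pairs are recorded at once. At level $0$, a block closes at most one test and opens at most $r$. At higher levels, the $r$ pairs are replaced one at a time. This gives at most $5Rq^{2r+2}+2$ nonterminals.

To obtain $f$, halve the start weights. Then add a nonterminal $A$ with start weight $1/4$ and productions $A\to AA\mid0\mid1$ of weight $1$. Q.E.D.

We next show that $f$ can be approximated very closely using only an oracle for $F$. Give each tower a *verdict* in $\{0,1,?\}$. At level $0$, the verdict is $F(y)$ if all blocks equal $y$, and $?$ otherwise. At a higher level, it is $b\in\{0,1\}$ if two of $t_1,t_2,t_3$ have verdict $b$, and $?$ otherwise. By induction, a verdict in $\{0,1\}$ equals the output bit.

**Lemma 7** *A tower of level $k\ge r-1$ with verdict $?$ has at least $r(k-r+2)$ broken tests.*

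*Proof.* Let $b_i$ be the least number of broken tests in a tower of level $i$ with verdict $?$. Clearly $b_0\ge1$. We claim that
$$b_{i+1}\ge\min(2b_i,\ b_i+r).$$
If two of the three subtowers have verdict $?$, there are at least $2b_i$ broken tests. Otherwise their verdicts are $0$, $1$ and $?$ in some order. Let $t'$ and $t''$ be those with verdicts $0$ and $1$.

Fix $j$. Suppose that the new test of type $j$ is unbroken, and that so are all tests of type $j$ inside $t'$ and $t''$. Following the $j$-th ports downward, we see that all towers of level $0$ in $t'$ and $t''$ end in the same block $y$. But $t'$ contains such a tower with verdict $0$, and $t''$ contains one with verdict $1$. This gives both $F(y)=0$ and $F(y)=1$, a contradiction.

So there is a broken test of each of the $r$ types, apart from the tests of the subtower with verdict $?$. This proves the claim. It follows that $b_{r-1}\ge r$, and that each further level adds at least $r$ to the lower bound. Q.E.D.

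Define $p^\circ$ from $p$ by changing its value to $0$ on towers with verdict $?$. Put $f^\circ=\frac14+\frac12p^\circ$. Given an oracle for $F$, we can compute $f^\circ(t)$ exactly in time polynomial in $|t|$ and $q$. With $h=k+1\ge r$, Lemma 7 gives
$$0\le p(t)-p^\circ(t)\le\Delta:=(\lambda/q)^{r(h-r+1)}\qquad\text{for every skeleton }t.\tag{8}$$

The lower bound holds for learners that have more resources and an easier task than in Theorem 4. A *weak learner* may be randomized. It works with $\Sigma=\{0,1\}$, $m=n$ and $\varepsilon=1/5$. Besides membership and equivalence queries, it may draw exact examples $(t,f(t))$ from an unknown distribution $D$ on $K_{n,h}$. For every $D$ and every legal teacher, it must with probability at least $1/2$ output a hypothesis satisfying
$$\Pr_{t\sim D}\big[\,|H(t)-f(t)|\le\tfrac15\,\big]\ge\tfrac34.$$
It need only handle grammars with at most $n$ nonterminals, nonnegative weights, and values in $[\frac14,\frac34]$.

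**Theorem 8** *Suppose the Assumption holds. For every $0<\gamma<1$ there is an $h_0$ such that the following holds for every efficiently computable $h=h(n)$ with $h_0\le h(n)\le\frac12\log_2 n$ for large $n$.*

*(a) There is no polynomial-time weak learner if membership answers are truncated after $\lceil(1-\gamma)\frac h2\log_2 n\rceil$ binary places. In particular, there is none that tolerates error $n^{-(1-\gamma)h/2}$.*

*(b) If $h$ is constant, no weak learner with a stochastic teacher runs in time $n^{(1-\gamma)h}$. With quasi-polynomial security, this holds for nonconstant $h$ as well.*

*Proof.* *Parameters.* Choose $r\ge2$ with $(r-1)/(2r+3)>(1-\gamma)/2$. Then choose $h_0\ge r$ so that
$$\frac{(r-1)(h-r+1)}{2r+3}\ge\frac{(1-\gamma)h}{2}+1\qquad\text{for all }h\ge h_0.$$
Given $\lambda$, let $q$ be the least prime that is at least $(\ell\lambda)^{r+2}$. Put $n=q^{2r+3}$, $h=h(n)$ and $k=h-1$. Then $n$ is polynomial in $\lambda$, and $k=O(\log\lambda)$.

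For large $\lambda$ we have $q\ge7R$, so the grammar of Lemma 6 has at most $n$ nonterminals. Its towers have at most $3^hq\le n^{4/5}n^{1/5}=n$ leaves, and hence lie in $K_{n,h}$.

Put $\delta=n^{-(1-\gamma)h/2}$. Since $\lambda\le q^{1/r}$,
$$\Delta\le q^{-(r-1)(h-r+1)}\le\delta/n\le\delta/8.\tag{9}$$
Let $D$ be the distribution of $t^y$ for uniform $y$.

*The distinguisher.* Suppose there is a learner with time bound $T$ as in (a) or (b). Given an oracle $F$, we run the learner, enforcing the time bound on it and on its hypotheses. We supply examples by drawing $y$ and asking for $F(y)$. We answer membership queries as the teacher would, but with $f^\circ$ in place of $f$.

Whenever the learner presents or outputs a hypothesis $H$, we *check* it on $\lambda$ fresh uniform blocks $y$. The check succeeds if at least $2/3$ of them satisfy
$$\big|H(t^y)-\tfrac14-\tfrac12F(y)\big|\le\tfrac15.$$
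We accept as soon as a check succeeds. If the check for an equivalence query fails, we return a tower $t^y$ that violates the inequality. If no check succeeds, we reject.

The time is polynomial in $T$ and $n$. It is polynomial in $\lambda$ in case (a), and in case (b) with constant $h$. It is always $\lambda^{O(\log\lambda)}$.

*A random oracle.* Except with negligible probability, each block used in a check is new to the oracle. Its value $F(y)$ is then independent of $H(t^y)$, and at most one of the two possible values satisfies the inequality. By Hoeffding's inequality, a check succeeds with probability $2^{-\Omega(\lambda)}$. There are at most $T+1$ checks, so we accept with probability $o(1)$.

*An oracle from the keyed family.* First suppose that membership queries were answered from $f$ itself. Until a check succeeds, the learner then faces a legal teacher. So with probability at least $1/2$, either an earlier check succeeds or the output is accurate on $3/4$ of $D$. Such an output passes its check with probability $1-o(1)$. We would therefore accept with probability at least $1/2-o(1)$.

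In case (a), using $f^\circ$ changes no answer. If $f(t)\ne f^\circ(t)$, then $f^\circ(t)=\frac14$, and $f(t)\in[\frac14,\frac14+\delta/16]$ by (8) and (9). For large $\lambda$ there are at least two binary places, and the last one has value greater than $\delta/2$. So both numbers are truncated to $\frac14$.

In case (b), the relative entropy between the true and simulated answers to one query is at most
$$\frac{(f(t)-f^\circ(t))^2}{f^\circ(t)(1-f^\circ(t))}\le2\Delta^2.$$
By the chain rule and Pinsker's inequality, the two executions have total variation distance at most $\Delta\sqrt T$. Since $T=\delta^{-2}$, this is at most $1/8$ by (9).

In both cases the distinguisher has advantage at least $3/8-o(1)$, contrary to the assumed security. Q.E.D.

Since $h$ in (b) may be any sufficiently large constant, the Assumption alone excludes a polynomial-time algorithm for a stochastic teacher on unrestricted skeletons.

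The same threshold applies to a stochastic context-free grammar in Chomsky normal form, whose values $P(t)$ form a probability distribution on skeletons. Suppose the learner knows a rational bound $\pi\ge\max_t P(t)$, and measure its accuracy in units of $\pi$. If the teacher reports $P(t)$ with relative error at most $\varepsilon/(72nm(9\sqrt n)^h)$, then Theorem 4 applies to $P/\pi$. The converse holds even when the distribution is nearly uniform.

**Corollary 9** *Under the Assumption, and with $\gamma$ and $h$ as in Theorem 8, there is no polynomial-time weak learner for $P/\pi$ when the probabilities in answers and examples have relative error up to $n^{-(1-\gamma)h/2}$. This holds for stochastic grammars with at most $n$ nonterminals whose nonzero probabilities all lie in $[\pi/4,\pi]$.*

*Proof.* Keep the parameters of Theorem 8. Let $M$ be the number of towers of level $k$, and let $\bar p$ be the mean of $p$ over them. On these towers put
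$$P(t)=\frac{1+2p(t)}{M(1+2\bar p)},\qquad\pi=\frac3M,$$
and let $P$ vanish elsewhere.

In Lemma 6, replace the nonterminal $A$ by $R$ nonterminals that generate each tower once. After scaling the start weights, this is an acyclic grammar for $P$ with nonnegative weights and at most $n$ nonterminals. Let $Z_X$ be the total weight generated by a nonterminal $X$, and delete those with $Z_X=0$. Multiply the weight of $X\to X'X''$ by $Z_{X'}Z_{X''}/Z_X$, that of $X\to a$ by $1/Z_X$, and the start weight of $X$ by $Z_X$. The result is a stochastic grammar with the same values.

Flipping the first letter of a block changes its polynomial at every point. So in a uniformly random tower of level $0$, each test passes with probability at most $1/2$, given the test points and the preceding blocks. Hence $\bar p\le2^{-(\ell-1)}\le2^{-\lambda}$, and the nonzero probabilities lie in $[\pi/4,\pi]$.

By (8) and (9), the number $(1+2p^\circ(t))/M$ approximates $P(t)$ on towers with relative error at most $2\Delta+2\bar p\le\delta$. It can be computed from the oracle for $F$, and we use it for all answers and examples on towers.

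Finally, $P(t^y)/\pi$ differs from $(1+2F(y))/3$ by $o(1)$. The distinguisher of Theorem 8 therefore applies, with hypotheses checked against $(1+2F(y))/3$ to within $1/4$. Q.E.D.
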